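# Standardized $k$-Nearest Neighbor Classifiers Have No Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the dimension-free error bounds for $k$-nearest neighbor classifiers do not survive feature standardization. With $n$ in-sample examples and $O(n^6)$ standardized features, no method can tell an error rate near zero from one near one, and for every $\gamma>0$ the $n^{-1/2}$ rate is already lost with $n^{1+\gamma}$ features. If the weights of $d\le n$ features may be selected arbitrarily from the data and $k=O(\ln n)$, the best possible error bound range is $\sqrt{d/n}$, up to a factor of $\ln n$.

## 1. Introduction

A $k$-nearest neighbor ($k$-nn) classifier depends on the units of its features. So it is routine to standardize first, dividing each feature by its standard deviation over the in-sample examples. This step uses no labels and has nothing to tune. We show that it can make the classifier's error rate impossible to estimate. Throughout, $k$ is odd and labels are binary.

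An error bound has three parts: an estimate of the out-of-sample error rate, a range around the estimate, and a failure probability that holds for every distribution. For a distance fixed in advance, Rogers and Wagner [2] and Devroye and Wagner [3] bound the mean squared error of the leave-one-out estimate. Celisse and Mary-Huard [4] give exponential bounds for leave-$p$-out, with constants that grow with the dimension. The speculate-correct method of Bax, Weng, and Tian [1] gives exponential bounds with range $O(\sqrt{(k+\ln n)/n})$ in any input space. They ask whether their bounds extend to a metric selected from a parameterized family. Standardization is the most common such selection.

Preprocessing that ignores labels is often regarded as harmless [5, Section 7.10.2]. Moscovich and Rosset [6] show that it can bias cross-validation, and they remove the bias by repeating the preprocessing inside each fold. Nachum, Urbanke, and Weinberger [7] prove lower bounds for cross-validation itself. Our lower bounds hold for every estimate. The closest earlier results of that kind are by Gastpar, Nachum, Shafer, and Weinberger [8, 9]. They treat learning rules biased toward special function classes, such as sets of parities or of nearly orthogonal functions, and force estimation error near $1/4$ with constant probability. Here the rule is a fixed textbook procedure, and we force error near $1/2$ with probability near $1/2$. Both constants are best possible.

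To see the idea, take two in-sample examples. Let each example have label 0 and carry a point $(a,f(a))$ on a random parabola $f(t)=c_0+c_1t+c_2t^2$. Draw $c_0$ and $c_1$ from much wider ranges than $c_2$.

1. Examples at $a_1$ and $a_2$ hide the sign of $c_2$. The parabola $f(t)-2c_2(t-a_1)(t-a_2)$ fits them too, is equally likely, and has the opposite leading coefficient.

2. An out-of-sample example at $a_0$ reveals it:
$$c_2=\sum_{i=0}^{2}\frac{f(a_i)}{\prod_{l\ne i}(a_i-a_l)}.$$
A classifier that outputs 1 when this sum is positive is almost always wrong or almost always right. The in-sample examples do not say which.

3. Standardization can evaluate the sum. Its terms are products with one factor per example, and a product is the exponential of a sum. A sum over the examples can be stored in a variance, and a linear combination of reciprocal variances can approximate the exponential. The difference between the standardized squared distances to two fixed points is such a combination.

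The first two steps adapt Shamir's secret sharing [10]. The third borrows the extraction of powers from a nonlinear function used in neural network approximation [11], and the passage between sums and products used for arithmetic circuits [12].

For $n$ examples and $d$ standardized features, this construction rules out every nontrivial error bound when $d\ge Cn^6$. For $Cn\le d\le n^6$, it forces range
$$\Omega\!\left(n^{-1/2}(d/n)^{1/10}\right).$$
For feature weights selected by an arbitrary rule, we show that speculate-correct achieves range $O(\sqrt{d(k+\ln n)\ln n/n})$, and that some rule forces $\Omega(\sqrt{d/n})$.

Section 2 shows what standardization can compute. Section 3 proves the lower bounds for standardized classifiers. Section 4 treats general selection of weights. Section 5 discusses what remains open.

## 2. Simulation by Standardization

Let $F$ be a sequence of $n$ examples drawn i.i.d. from a distribution $D$ on $\mathbb R^d\times\{0,1\}$. For $w\in[0,\infty)^d$, let $g_w$ be the $k$-nn classifier based on $F$ with squared distance $\sum_j w_j(x_j-x'_j)^2$. Its error rate is
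$$p^*(w)=\Pr_{(x,y)\sim D}\{g_w(x)\ne y\}.$$
Break ties with independent random tags, as in [1, 3], and treat the tags as parts of the examples.

The *standardized classifier* uses $w_j=1/v_j$, where
$$v_j=\sum_{i=1}^n x_{ij}^2-\frac1n\Big(\sum_{i=1}^n x_{ij}\Big)^2 .$$
Write $p^*$ for its error rate. Centering the features, or dividing every $v_j$ by $n$ or $n-1$, gives the same classifier. Any convention may be used when $v_j=0$. An *estimate* $\hat p$ is any function of $F$ and of independent randomness. It may depend on $n$, $k$, and $d$.

We build inputs from finitely many *types*. There is a set $Z$ of ordinary types, and there are four special types: *anchors* $A_1,A_2$ and *hubs* $H_+,H_-$. The anchors will supply most of the variance. The hubs will be the nearest neighbors of most inputs, as in [13]. A *feature* is a real function $\varphi$ on types, and $I_A$ denotes the indicator of a type or set of types $A$. For a sequence of types $\sigma=(z_1,\dots,z_n)$, let
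$$v(\varphi)=\sum_i\varphi(z_i)^2-\frac1n\Big(\sum_i\varphi(z_i)\Big)^2 .$$

Fix an integer $N\ge1$ and a nonempty set $M$ of pairs $m=(m_1,m_2)$ of positive integers with $m_1+m_2<n$. Call $\sigma$ *admissible* if its pair of anchor counts is in $M$ and each hub occurs at least $k$ times. Let
$$\Phi(s)=\sum_{l=0}^N\frac{(-s)^l}{l!}.$$

The first lemma obtains $\Phi$ of a sum from reciprocal variances. The difficulty is that a variance also depends on the sample mean and on the random anchor counts.

**Lemma 1.** *There are $|M|(N+1)^2$ points $(\alpha_\nu,\beta_\nu)\in[1,2]^2$ and coefficients $\zeta_\nu(\varepsilon)$ such that, for every admissible $\sigma$ and every feature $x$ that vanishes on the special types,*
$$\lim_{\varepsilon\to0}\sum_\nu\frac{\zeta_\nu(\varepsilon)}{v(\alpha_\nu I_{A_1}+\beta_\nu I_{A_2}+\varepsilon x)}=\Phi\Big(\sum_i x(z_i)^2\Big).$$

*Proof.* Let $S=\sum_i x(z_i)$ and $W=\sum_i x(z_i)^2-S^2/n$. If the anchor counts are $m$, then
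$$v(\alpha I_{A_1}+\beta I_{A_2}+\varepsilon x)=q_m-\varepsilon L_mS+\varepsilon^2W,$$
where
$$q_m=m_1\alpha^2+m_2\beta^2-\frac{(m_1\alpha+m_2\beta)^2}{n},\qquad L_m=\frac{2(m_1\alpha+m_2\beta)}{n}.$$
The form $q_m$ is positive definite, because $m_1+m_2<n$. Expanding the reciprocal,
$$\frac1v=\sum_{l+2r\le2N}\binom{l+r}{l}\varepsilon^{l+2r}S^l(-W)^r\,\psi_{m,l,r}(\alpha,\beta)+O(\varepsilon^{2N+1}),\qquad \psi_{m,l,r}=\frac{L_m^l}{q_m^{\,l+r+1}}. \tag{1}$$

We claim that the $|M|(N+1)^2$ functions $\psi_{m,l,r}$ with $m\in M$ and $l+2r\le 2N$ are linearly independent on $[1,2]^2$. A linear relation there is an identity of rational functions. Since $\psi_{m,l,r}$ is homogeneous of degree $-(l+2r+2)$, we may fix $l+2r$ and set $\beta=1$. Then $\psi_{m,l,r}$ has poles at the two nonreal roots of $q_m$. Their order is exactly $l+r+1$, because the root of $L_m$ is real. For fixed $m$ and $l+2r$, these orders are distinct.

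Different $m$ give different roots. Indeed, with $m_0=n-m_1-m_2$,
$$\frac{n}{m_1m_2}\,q_m=\Big(1+\frac{m_0}{m_2}\Big)\alpha^2-2\alpha\beta+\Big(1+\frac{m_0}{m_1}\Big)\beta^2 .$$
So the roots determine the ratios $m_0:m_1:m_2$, and hence $m$. The highest-order pole in a nontrivial relation therefore cannot cancel. This proves the claim.

By the claim, we can choose $|M|(N+1)^2$ points at which the matrix $\big(\psi_{m,l,r}(\alpha_\nu,\beta_\nu)\big)$ is invertible. Write
$$\Phi(W+S^2/n)=\sum_{l+2r\le 2N}\phi_{l,r}S^l(-W)^r,$$
and define $\zeta_\nu(\varepsilon)$ by the equations
$$\sum_\nu\zeta_\nu(\varepsilon)\,\psi_{m,l,r}(\alpha_\nu,\beta_\nu)=\varepsilon^{-(l+2r)}\binom{l+r}{l}^{-1}\phi_{l,r}\qquad\text{for all } m,l,r.$$
Then $\zeta_\nu(\varepsilon)=O(\varepsilon^{-2N})$. By (1), the sum in the lemma is $\Phi(W+S^2/n)+O(\varepsilon)$. $\square$

The second lemma turns sums into products. For $\tau>0$, let $\lambda_0,\dots,\lambda_N$ be the Lagrange coefficients that satisfy $\sum_l\lambda_lP(l\tau)=P(1)$ for every polynomial $P$ of degree at most $N$. They are $O(\tau^{-N})$ as $\tau\to0$.

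**Lemma 2.** *Let $\chi\le1$ be a function on types. For small $t\geq0$, let*
$$h_t=-\ln\big(1-t(1-\chi)\big)\ge0 .$$
*If $\chi(z_i)\ne1$ for at most $N$ indices $i$, then*
$$\lim_{\tau\to0}\sum_{l=0}^N\lambda_l\,\Phi\Big(\sum_i h_{l\tau}(z_i)\Big)=\prod_i\chi(z_i).$$

*Proof.* Let $s(t)=\sum_ih_t(z_i)$, which is $O(t)$. Then
$$P(t)=e^{-s(t)}=\prod_i\big(1-t(1-\chi(z_i))\big)$$
is a polynomial of degree at most $N$, and $\Phi(s(t))=P(t)+O(t^{N+1})$. So the sum in the lemma is $P(1)+O(\tau)$. $\square$

Now partition $Z$ into $J$ classes. For each class $j$ and each $\rho\in\{1,\dots,R\}$, suppose we are given a real function $u_{j\rho}$ on class $j$, and a function $\chi_{j\rho}\le1$ on types that equals 1 on the special types. For $z$ in class $j$, define
$$T(z,\sigma)=\sum_{\rho=1}^R u_{j\rho}(z)\prod_{i=1}^n\chi_{j\rho}(z_i). \tag{2}$$
Call the pair $(z,\sigma)$ *regular* if:

- $\sigma$ is admissible and contains no type from class $j$;
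- each product in (2) has at most $N$ factors different from 1;
- $T(z,\sigma)\ne0$.

Give $H_+$ label 1 and every other type label 0.

**Theorem 3.** *For every $d\ge J\big(1+2R|M|(N+1)^3\big)$, the types can be assigned inputs in $[-2,2]^d$ so that the following holds for every regular pair $(z,\sigma)$. The standardized classifier based on $\sigma$ assigns label 1 to $z$ if and only if $T(z,\sigma)>0$.*

*Moreover, every feature has absolute value at least $1$ on the anchors and at most $1/2$ on the hubs, and no other type has the same input as $H_+$.*

*Proof.* We use three kinds of features.

*Separating features.* For each class $j$, use $I_{\text{class } j}-I_{A_1}-I_{A_2}$.

*Computing features.* Let $h_{j\rho,t}$ be the function that Lemma 2 associates with $\chi_{j\rho}$. For $l\in\{0,\dots,N\}$ and $s\in\{-1,1\}$, define
$$x_{j\rho ls}(z)=\begin{cases}s\,\lambda_l\,u_{j\rho}(z)&\text{if } z \text{ is in class } j,\\[2pt] \sqrt{h_{j\rho,l\tau}(z)}&\text{otherwise.}\end{cases}$$
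This vanishes on the special types. For each $(j,\rho,l,s)$ and each $\nu$ from Lemma 1, use the feature
$$\varphi=\alpha_\nu I_{A_1}+\beta_\nu I_{A_2}+\varepsilon\,x_{j\rho ls}+\kappa\,s\,\zeta_\nu(\varepsilon)\,(I_{H_+}-I_{H_-}).$$

*Padding.* Fill any remaining coordinates with copies of $I_{A_1}+I_{A_2}$.

We choose $\tau>0$ small, then $\varepsilon>0$ small, then $\kappa>0$ small. There are finitely many regular pairs, so one choice will serve them all. The bounds on feature values hold for small $\varepsilon$ and $\kappa$. An admissible $\sigma$ contains an anchor and a hub, so every feature has $v(\varphi)\ge1/8$. The separating features distinguish $H_+$ from every type except $H_-$. The computing features distinguish the two hubs, since the $\zeta_\nu(\varepsilon)$ are not all zero.

Fix a regular pair, with $z$ in class $j$. Up to a term that does not depend on $z'$, the squared distance from $z$ to a type $z'$ is
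$$G(z')=\sum_\varphi\frac{\varphi(z')^2-2\varphi(z)\varphi(z')}{v(\varphi)} .$$

First we show that the hubs are nearest. Let $z'$ be a type in $\sigma$ that is not a hub. Then $z'$ is an anchor or belongs to a class other than $j$. So the separating and padding features all contribute nonnegative terms to $G(z')$. At least one separating feature contributes $1/n$ or more, since these features have $v(\varphi)\le n$. Each computing feature contributes at least $-\varphi(z)^2/v(\varphi)=-O(\varepsilon^2)$. Hence $G(z')\ge1/(2n)$ for small $\varepsilon$. On the other hand, $G(H_\pm)\to0$ as $\kappa\to0$. So both hubs are nearer to $z$ than every other type in $\sigma$.

Next compare the hubs:
$$\frac{G(H_-)-G(H_+)}{4\kappa\varepsilon}=\sum_{j',\rho,l,s}s\,x_{j'\rho ls}(z)\sum_\nu\frac{\zeta_\nu(\varepsilon)}{v(\varphi)} ,$$
where $\varphi$ is the computing feature indexed by $(j',\rho,l,s,\nu)$. Let $\kappa\to0$ and then $\varepsilon\to0$. By Lemma 1, the right side tends to
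$$\sum_{j',\rho,l,s}s\,x_{j'\rho ls}(z)\,\Phi\Big(\sum_i x_{j'\rho ls}(z_i)^2\Big).$$
The argument of $\Phi$ does not depend on $s$. For $j'\ne j$, neither does $x_{j'\rho ls}(z)$, so the terms with $s=1$ and $s=-1$ cancel. For $j'=j$, no $z_i$ is in class $j$, and what remains is
$$2\sum_\rho u_{j\rho}(z)\sum_l\lambda_l\,\Phi\Big(\sum_i h_{j\rho,l\tau}(z_i)\Big).$$
By Lemma 2, this tends to $2T(z,\sigma)$ as $\tau\to0$.

So, for our choice of parameters, $H_+$ is strictly nearer than $H_-$ when $T>0$, and strictly farther when $T<0$. The nearer hub occurs at least $k$ times and casts all the votes. $\square$

## 3. Lower Bounds for Standardized $k$-NN Classifiers

We now choose a random distribution $D$ and a function $T$ whose sign the in-sample examples do not reveal. Fix $\eta\le1/100$, $n\ge4/\eta^2$, $k\le\eta n/2$, and integers $B,N\ge1$. Let
$$J_0=\lceil N/\eta\rceil,\qquad U=NJ_0 .$$

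There are $B$ *groups*. For each group $\gamma$, independently draw a polynomial $f_\gamma(t)=\sum_{l=0}^Nc_lt^l$ uniformly from the *box* of integer coefficients
$$|c_l|\le K^{N+1-l}\qquad(0\le l\le N).$$
Here $K$ is a large integer, to be chosen depending on $N$ and $\eta$. Let $\Lambda$ be the maximum of $|f(a)|$ over $f$ in the box and $a\in\{1,\dots,U\}$.

The ordinary types are the triples $(\gamma,a,b)$, with *location* $a\in\{1,\dots,U\}$ and integer *value* $|b|\le\Lambda$. The class of $(\gamma,a,b)$ is $(\gamma,\lceil a/N\rceil)$. So each group has $J_0$ classes of $N$ locations each.

The distribution $D$ gives probability $\eta$ to each hub and probability $\pi$ to each anchor. It spreads the remaining probability uniformly over the $BU$ types $(\gamma,a,f_\gamma(a))$. We use one of two settings:

- *Rare anchors:* $\pi=1/(\eta n)$ and $M=\{1,\dots,\lfloor\eta^{-2}\rfloor\}^2$.
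- *Common anchors:* $\pi=\eta$, and $M$ consists of the pairs with both entries within $\sqrt n$ of $\eta n$. Then $|M|\le9n$.

In both settings, the ordinary types have total probability at least $1-4\eta$, and the sample is admissible with probability at least $1-6\eta$. To check the latter, note that each hub has fewer than $k$ copies with probability at most $4/(\eta n)\le\eta$, by Chebyshev's inequality. A rare anchor is absent with probability at most $e^{-1/\eta}\le\eta$, and exceeds $\eta^{-2}$ copies with probability at most $\eta$, by Markov's inequality. A common anchor leaves its interval with probability at most $\eta$, by Chebyshev's inequality.

**Lemma 4.** *There is a function $T$ of the form (2), with $R=2U$, that has the following property. Let $z=(\gamma,a_0,b_0)$, and let the terms of $\sigma$ in group $\gamma$ be $(\gamma,a_i,b_i)$ for $1\le i\le r$. Then each product in (2) has at most $r$ factors different from 1. If $a_0,\dots,a_r$ are distinct, then*
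$$T(z,\sigma)=\Lambda^{-r-1}\sum_{i=0}^r\frac{b_i}{\prod_{l\ne i}(a_i-a_l)} . \tag{3}$$

*Proof.* For every class in group $\gamma$, index the terms of (2) by $(t,e)\in\{1,\dots,U\}\times\{0,1\}$. Let $\chi_{t,e}=1$ outside group $\gamma$, and let
$$\chi_{t,e}(\gamma,a,b)=\frac1\Lambda\begin{cases}1/(t-a)&\text{if } a\ne t,\\ eb&\text{if } a=t.\end{cases}$$
Then $|\chi_{t,e}|\le1$. Take $u_{t,e}=(2e-1)\chi_{t,e}$. This gives
$$T(z,\sigma)=\sum_{t=1}^U\Big[\prod_{i=0}^r\chi_{t,1}(\gamma,a_i,b_i)-\prod_{i=0}^r\chi_{t,0}(\gamma,a_i,b_i)\Big].$$
If $t$ is none of the $a_i$, the two products cancel. If $t=a_i$, the second vanishes and the first is term $i$ of (3). $\square$

Apply Theorem 3 to this $T$, with $J=BJ_0$. It turns $D$ into a distribution on $[-2,2]^d\times\{0,1\}$ whenever
$$d\ge BJ_0\big(1+4U|M|(N+1)^3\big). \tag{4}$$
The right side is $O(\eta^{-2}|M|BN^6)$. The assignment of inputs to types does not depend on which polynomials were drawn.

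Define the *skeleton* of the sample to be its sequence of types with the values $b$ erased. It is independent of the polynomials. Call a group *good* if it has $r\le N$ in-sample examples and their locations $a_1,\dots,a_r$ are distinct. Given that a group has at most $N$ examples, it fails to be good with probability at most $N^2/(2U)\le\eta/2$.

**Lemma 5.** *For large enough $K$, we can designate some good groups as* live *so that both of the following hold.*

*(a) Given the skeleton, each good group is live with probability at least $1-\eta/2$.*

*(b) There is a $\sigma$-field $\mathcal G$ that determines $F$ and the set of live groups. Conditional on $\mathcal G$, if the sample is admissible, then*
$$p^*=p_0+\sum_{\gamma\text{ live}}s_\gamma\Delta_\gamma,\qquad \Delta_\gamma\ge\frac{1-6\eta}{2B},$$
*where $p_0$ and the $\Delta_\gamma$ are constants and the $s_\gamma$ are independent uniform signs.*

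*Proof.* Fix the skeleton and a good group, with locations $a_1,\dots,a_r$ and polynomial $f$. Let $a_0$ be any other location, and put $b_i=f(a_i)$. The sum in (3) is then the divided difference of $f$ at $a_0,\dots,a_r$. The divided difference of $t^l$ is 0 for $l<r$ and 1 for $l=r$. For $r<l\le N$, it is bounded in terms of $N$ and $U$. So there is a constant $C_0=C_0(N,U)$ such that
$$\big|\Lambda^{r+1}T(z,\sigma)-c_r\big|\le C_0K^{N-r}. \tag{5}$$

Define
$$f'(t)=f(t)-2c_r\prod_{i=1}^r(t-a_i).$$
The map $f\mapsto f'$ is an involution on integer polynomials of degree at most $N$. It preserves the values at $a_1,\dots,a_r$, negates $c_r$, and fixes $c_l$ for $l>r$. For $l<r$, it moves $c_l$ by $O(K^{N+1-r})=O(K^{N-l})$. That is an $O(1/K)$ fraction of the range of $c_l$.

Call the group live if $f'$ is in the box and $|c_r|>C_0K^{N-r}$. This fails with probability $O(1/K)$, with a constant that depends only on $N$ and $U$. That proves (a). The group is live for $f$ if and only if it is live for $f'$.

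Let $\mathcal G$ be generated by the skeleton, the tie-breaking tags, the set of live groups, the polynomials of the other groups, and the unordered pair $\{f_\gamma,f'_\gamma\}$ for each live group. The two members of a pair give the same in-sample examples, so $\mathcal G$ determines $F$. The polynomials are independent and uniform on the box. So, given $\mathcal G$, the signs $s_\gamma=\operatorname{sign}c_r$ of the live groups are independent and uniform.

Given $\mathcal G$, the classifier is fixed. Its error on the special types and on groups that are not live is constant. Its error on a live group $\gamma$ depends only on $s_\gamma$.

At most $N\le\eta J_0$ classes of a live group contain in-sample examples. By (5), an out-of-sample example in any other class of that group forms a regular pair with the sample, and $T$ has sign $s_\gamma$. Its true label is 0, so by Theorem 3 it is misclassified exactly when $s_\gamma=1$. Thus the classifier errs on at least a fraction $1-\eta$ of the group if $s_\gamma=1$, and on at most a fraction $\eta$ if $s_\gamma=-1$. The group has probability at least $(1-4\eta)/B$. So its two possible contributions to $p^*$ differ by at least $(1-2\eta)(1-4\eta)/B\ge(1-6\eta)/B$. $\square$

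The next two theorems are the main results. The first uses a single group. The second uses many small groups, which need fewer features.

**Theorem 6.** *For every $\eta_0\in(0,1/2)$ there is a constant $C$ such that the following holds for $n\ge C$, odd $k\le n/C$, and $d\ge Cn^6$. For every estimate $\hat p$, there is a distribution $D$ for which the standardized classifier has*
$$\Pr_{F\sim D^n}\Big\{|\hat p-p^*|\ge\tfrac12-\eta_0\Big\}\ge\tfrac12-\eta_0 .$$
*Under $D$, the inputs lie in $[-2,2]^d$ and determine the labels. If $d\ge Cn^7$, we may also require every feature to have variance at least $1/C$.*

*Proof.* Use $\eta=\eta_0/100$, $B=1$, $N=n$, and rare anchors. Then (4) holds for large $C$. With probability at least $1-7\eta$, the sample is admissible and the group is live. In that case, given $\mathcal G$, the error rate takes two equally likely values that differ by at least $1-6\eta$. The estimate is conditionally independent of which value occurs. So
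$$\Pr\Big\{|\hat p-p^*|\ge\tfrac12-3\eta\Big\}\ge\frac{1-7\eta}{2}.$$
This probability is an average over the random distribution $D$, so some fixed $D$ satisfies the inequality.

For the last claim, use common anchors, which multiply the dimension by $O(n)$. Each feature then takes two values at least $1/2$ apart, each with probability at least $\eta$. So its variance is at least $\eta/8$. $\square$

The constant estimate $1/2$ always has error at most $1/2$. Guessing $1/4$ or $3/4$ by a coin toss gives error at most $1/4$ with probability at least $1/2$. So neither $1/2$ in Theorem 6 can be increased.

The last claim of the theorem shows that poorly estimated variances are not the cause. With common anchors and $d=O(n^7)$, Hoeffding's inequality puts all sample variances within a factor $1+O(\sqrt{\ln n/n})$ of the true variances, with high probability. Standardizing by the true variances gives a fixed metric, and the bound of [1] applies to it on the same distribution.

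**Theorem 7.** *There are absolute constants $c,C>0$ such that the following holds for $n\ge C$, odd $k\le n/C$, and $Cn\le d\le n^6$. For every estimate $\hat p$, there is a distribution $D$ for which the standardized classifier has*
$$\Pr_{F\sim D^n}\Big\{|\hat p-p^*|\ge c\,n^{-1/2}(d/n)^{1/10}\Big\}\ge\frac1{30}.$$

*Proof.* Use $\eta=1/100$, rare anchors, and
$$N=\big\lfloor(d/(Cn))^{1/5}\big\rfloor,\qquad B=\lceil4n/N\rceil .$$
Then $1\le N\le n$ and $B\le5n/N$. The right side of (4) is $O(nN^5)$, so (4) holds for large $C$.

By Markov's inequality, a group has more than $N$ examples with probability at most $1/4$. So it fails to be live with probability at most $0.26$. By Markov's inequality again, fewer than half the groups are live with probability at most $0.52$. Hence, with probability at least $0.42$, the sample is admissible and at least $B/2$ groups are live.

On that event, condition on $\mathcal G$ and on the randomness of the estimate. Let $X=\sum s_\gamma\Delta_\gamma$ and $V=\sum\Delta_\gamma^2$. Then $V\ge0.11/B$ and $EX^4\le3V^2$. The Paley–Zygmund inequality gives
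$$\Pr\{|X|\ge\sqrt V/2\}\ge3/16 .$$
For any number $a$, at least one of $X$ and $-X$ is at distance $|X|$ or more from $a$. Since $X$ is symmetric,
$$\Pr\{|X-a|\ge\sqrt V/2\}\ge3/32 .$$
Take $a=\hat p-p_0$. Overall, with probability at least $0.42\cdot3/32>1/30$,
$$|\hat p-p^*|\ge\frac1{7\sqrt B}\ge\frac17\sqrt{\frac N{5n}}\ge c\,n^{-1/2}(d/n)^{1/10}.$$
As before, some fixed $D$ does at least as badly as the average. $\square$

## 4. Selected Metrics

Bax, Weng, and Tian suggest handling a selected metric by making their bound uniform over the candidates. The next theorem does this for feature weights, so it covers standardization. The estimate and the bound on its bias are theirs. Only the uniformity is added.

**Theorem 8.** *There are an absolute constant $C$ and estimates $\hat p(w)$ such that, for all $n\geq 2$, odd $k\le n$, $d$, $D$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
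$$\sup_{w\in[0,\infty)^d}|\hat p(w)-p^*(w)|\le C\sqrt{\frac{(k+\ln n)\big(d\ln n+\ln(1/\delta)\big)}{n}} .$$

*Proof.* Let $r=\lceil\log_2n\rceil$ and $m=\lfloor n/(8e(k+r))\rfloor$. If $m=0$, the claim is trivial for large $C$, so assume $m\ge1$.

For a subsample $F'$, let $\ell_w(z;F')$ indicate that the $k$-nn classifier based on $F'$, with weights $w$, errs on example $z$. For $|F'|\ge n/2$ and $0\le j\le r$, define
$$\Theta_j(z;F')=E\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}\,\ell_w\Big(z;\,F'-\bigcup_{i\in S}V_i\Big),$$
where $V_1,\dots,V_j$ are random disjoint size-$m$ subsets of $F'$.

Suppose some $V_i$ has no example nearer to $z$ than the $k$th nearest example outside $V_1\cup\dots\cup V_j$. Then the terms cancel in pairs. Otherwise, at least $j$ of the $k+j-1$ examples of $F'$ nearest to $z$ lie in that union. So
$$|\Theta_j|\le2^j\binom{k+j-1}{j}\Big(\frac{jm}{|F'|}\Big)^j\le\Big(\frac{4e(k+r)m}{n}\Big)^j\le2^{-j}.$$

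Let $Q$ be a random size-$m$ subset of $F$. By definition,
$$\Theta_{j+1}(z;F)=\Theta_j(z;F)-E_Q\Theta_j(z;F-Q).$$
Summing over $j<r$ gives
$$\ell_w(z;F)=\Theta_r(z;F)+E_Q\,\theta_{w,Q}(z),\qquad \theta_{w,Q}(z)=\sum_{j<r}\Theta_j(z;F-Q).$$
Here $|\Theta_r|\le1/n$ and $|\theta_{w,Q}|\le2$. Define
$$\hat p(w)=E_Q\,\frac1m\sum_{z\in Q}\theta_{w,Q}(z),\qquad Y_Q=\sup_w\Big|\frac1m\sum_{z\in Q}\theta_{w,Q}(z)-E_{z\sim D}\,\theta_{w,Q}(z)\Big|.$$
Then $\sup_w|\hat p(w)-p^*(w)|\le1/n+E_QY_Q$.

Fix the indices of $Q$ and condition on $F-Q$. The value $\theta_{w,Q}(z)$ depends on $w$ only through the ranking of $F-Q$ by distance from $z$. For $m$ examples $z$, these rankings are determined by the signs of at most $n^3$ linear functions of $w$. Those functions have at most $(2n^3+1)^d\le(3n^3)^d$ sign patterns. Symmetrization and Hoeffding's lemma [14] therefore give
$$Ee^{\lambda Y_Q}\le2(3n^3)^de^{8\lambda^2/m}\qquad(\lambda>0).$$
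By Jensen's inequality, the same bound holds with $E_QY_Q$ in place of $Y_Q$. So
$$\Pr\{E_QY_Q>x\}\le2(3n^3)^de^{-mx^2/32}.$$
Since $m\ge n/(16e(k+r))$, the theorem follows. $\square$

No other method can remove the factor $\sqrt d$ for general selection rules.

**Theorem 9.** *Let $n$ be sufficiently large, $k\le n/8$ odd, and $200\ln n\le d\le n$. There is a rule $w(F)$ for selecting weights such that every estimate $\hat p$ has a distribution $D$ with*
$$\Pr_{F\sim D^n}\Big\{|\hat p-p^*(w(F))|\ge\tfrac1{400}\sqrt{d/n}\Big\}\ge\frac25 .$$

Appendix A gives the proof. Unlike standardization, this rule is built for the lower bound. For $k=O(\ln n)$ and fixed $\delta<2/5$, Theorems 8 and 9 match within a factor of $\ln n$. The same is true for $d<200\ln n$ if we interpret the match up to logarithmic factors, since estimating even a fixed error rate requires range $\Omega(n^{-1/2})$.

## 5. Conclusion

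The bounds of [1] hold in every dimension for a fixed metric, but no bound of that kind holds after in-sample standardization. Refitting the variances inside each fold does not help, because Theorems 6 and 7 cover every estimate. There is a simple remedy: compute the variances from separate inputs that are not used as neighbors. Conditional on those inputs the metric is fixed, and [1] applies.

We have not found the exact dimension at which standardized classifiers become impossible to validate. For $k=O(\ln n)$, Theorem 8 gives vanishing range when $d=o(n/\ln^2n)$, and Theorem 6 gives total failure when $d\ge Cn^6$. We do not expect the exponent 6 to be optimal.

The hard distributions also depend on very small differences among feature values. They rule out distribution-free guarantees, but they do not predict failure on typical data. It would be useful to know what numerical precision the lower bound needs, and whether scaling each feature by its in-sample range fails in polynomial dimension too.

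## Appendix A. Proof of Theorem 9

The plan is to let the selection rule read a message that is correlated with the distribution, without revealing the sign of that correlation. Let
$$L=\lceil72\ln n\rceil,\qquad p=\lfloor(d-L-1)/2\rfloor\ge d/4,\qquad \varepsilon=\tfrac1{20}\sqrt{p/n}.$$
Draw $\theta\in\{-1,1\}^p$ and $s\in\{-1,1\}$ uniformly and independently.

**Records.** Each example is generated from a random *record*. With probability $1/4$ each, the record is a hub $h\in\{-1,1\}$, with label $(1+h)/2$. Otherwise it has a uniform cell $\gamma\in\{1,\dots,p\}$ and a label that is 1 with probability $(1+\varepsilon\theta_\gamma)/2$. Every record also has an independent uniform identifier $\xi\in\{-1,1\}^L$.

**Messages.** For each set $\mathcal S$ of $n$ distinct records, independently do the following. Let $P_\gamma(\pm1)$ be the likelihood of its labels in cell $\gamma$ when $\theta_\gamma=\pm1$. Form a set $E$ by including each $\gamma$ independently with probability
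$$\min\{P_\gamma(1),P_\gamma(-1)\}/P_\gamma(\theta_\gamma).$$
Let $u_\gamma=s\theta_\gamma$ for $\gamma\in E$, and let $u_\gamma=1$ otherwise. Split $u$ into $n$ shares in $\{-1,1\}^p$, uniformly subject to their coordinatewise product being $u$. Give one share to each member of $\mathcal S$. This is the standard way to share a secret separately for each qualified set [15].

**Inputs.** There are $2p$ coordinates indexed by $(\gamma,\pm1)$. A record in cell $\gamma$ has value 1 in its two coordinates and 0 in the others. Hub $h$ has value $he$ in each coordinate $(\gamma,e)$. Another $L$ coordinates hold $\xi$ for records in cells, and 0 for hubs. One further coordinate encodes the record and all its shares, which form a finite string. Any remaining coordinates are 0. This defines a random distribution $D$.

**The rule.** If the in-sample records are distinct, recover the message $u$ of their set. Give weight $1/(4p)$ to each coordinate $(\gamma,u_\gamma)$, weight 1 to each of the $L$ identifier coordinates, and weight 0 to the rest. In all other cases use any weights.

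With probability $1-o(1)$, the in-sample records are distinct and each hub occurs at least $k$ times. Assume this event. Out-of-sample hubs are then classified correctly.

An out-of-sample example in cell $\gamma$ has squared distance at most $L+1$ from both hubs, and it is strictly nearer to hub $u_\gamma$. By Hoeffding's inequality, except with probability $ne^{-L/18}\le n^{-3}$, its identifier differs from every in-sample identifier in more than $L/3$ places. It then has squared distance more than $4L/3>L+1$ from every in-sample example that is not a hub. Therefore
$$\Big|\,p^*(w(F))-\frac14+\frac{\varepsilon}{4p}\sum_\gamma u_\gamma\theta_\gamma\Big|\le n^{-3}. \tag{6}$$

Given the in-sample records and their set $E$, the posterior weight of $\theta$ is a product over cells. The factor for $\gamma\in E$ is $\min\{P_\gamma(1),P_\gamma(-1)\}$, which does not depend on $\theta_\gamma$. So the signs $(\theta_\gamma)_{\gamma\in E}$ are uniform, and they are independent of $s$ and of the other signs. It follows that $s$ remains uniform when we condition on the records, $E$, $u$, and $(\theta_\gamma)_{\gamma\notin E}$.

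Conditioning on the shares in $F$ does not change this. The shares for the in-sample set are uniform subject to their product. For every other set, at least one share is missing, so the visible shares are uniform and independent of $\theta$, $s$, and the messages.

Under this conditioning, $\sum_\gamma u_\gamma\theta_\gamma$ is $s|E|$ plus a constant. By (6), every estimate has error at least $\varepsilon|E|/(4p)-n^{-3}$ with conditional probability at least $1/2$.

It remains to bound $|E|$. The probability that $\gamma\notin E$ is at most the total variation distance between the laws of the $n$ records under the two values of $\theta_\gamma$. Their Kullback–Leibler divergence is
$$\frac n{2p}\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2n\varepsilon^2}{p}.$$
By Pinsker's inequality, the distance is at most $\varepsilon\sqrt{n/p}=1/20$. By Markov's inequality, $|E|<p/2$ with probability at most $1/10$. So, for large $n$, with probability at least $(0.9-o(1))/2\ge2/5$, the estimation error is at least
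$$\frac\varepsilon8-n^{-3}\ge\frac1{400}\sqrt{d/n}.$$
Some fixed $D$ does at least as badly as this average. $\square$
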